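# A Short Proof of the Equivalence of Affine State and Disturbance Feedback Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers finite horizon control of a discrete-time linear system with an additive disturbance and an exactly measured state. Goulart, Kerrigan and Maciejowski proved that, from a given initial state, affine feedback from the whole state history produces the same trajectories as affine feedback from the whole disturbance history. We prove their theorem by one induction that covers both directions at once. Its single step is that the next state and the current disturbance differ by a quantity already available to both kinds of policy. The proof uses no stacked system matrices, no matrix inverse and no auxiliary system, and the disturbance and constraint sets may be arbitrary. Recursions for converting the gains follow as a corollary.

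## 1 Introduction

The subject of this paper is the choice of decision variables in robust control of constrained linear systems. If each input is an affine function of the states measured so far, the gains that satisfy the constraints generally form a non-convex set [5, Prop. 1]. If each input is an affine function of the earlier disturbances, as in [3, 4, 11, 14], convex constraints give a convex set of gains. Goulart, Kerrigan and Maciejowski [5, Thm. 1] showed that the second choice is exactly as expressive as the first. Their invariance and stability results for receding horizon control rest on this theorem.

The existing proofs known to us are of two types. The first type uses block matrices. In [5], the dynamics are stacked over the horizon and a change of variables is derived for each direction. Each requires an inverse and a check that the resulting gain is causal. The $Q$-design argument of Skaf and Boyd [13] also uses a linear fractional change of variables and its inverse. System level synthesis [1, Thm. 2.1] characterizes the closed-loop maps by a linear equation, with one inverse to obtain the maps and another to recover the controller. Its connection with disturbance feedback, and its affine form, are given in [12].

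The second type is recursive. Ben-Tal, Boyd and Nemirovski [2] treat the more general case of output feedback. They introduce an auxiliary disturbance-free system to define "purified" outputs, and use a separate induction for each direction. Kircher and Zhang [9, Thm. 2] use a recursion in each direction for nonlinear policies.

The proof given here is closest to that of [2], but it needs only one induction. Its hypothesis is that the states and the past disturbances, together with the constants, span the same space of functions. Under this hypothesis it does not matter which kind of policy chose the current input. The two directions therefore become the same argument, and no gain has to be computed or checked for causality.

The idea of comparing such spans is not new. It underlies the innovations approach to estimation [8] and is implicit in the reduction of partially nested teams by Ho and Chu [7]. Lamperski and Lessard [10] use linear spans of information sets to pass from states to disturbances in decentralized control. Our contribution is the observation that this one invariant, propagated without reference to the kind of policy, proves all of [5, Thm. 1].

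Section 2 fixes the setting, and Sections 3 and 4 define the two classes of policies. Section 5 contains the complete proof, which uses no result from the literature. Section 6 derives formulas for the gains, and Section 7 concludes.

**Notation and definitions:** $\mathbb{Z}_{[k,l]}:=\{k,\dots,l\}$, and empty sums are zero. For vector-valued functions $f_1,\dots,f_k$ on a common domain, $\langle f_1,\dots,f_k\rangle$ is the linear span of their scalar entries and the constant function $1$. For an empty list it is the space of constants. A vector-valued function is said to lie in such a space if each of its entries does. Thus $f\in\langle f_1,\dots,f_k\rangle$ means exactly that $f=c+\sum_j F_jf_j$ for a constant vector $c$ and constant matrices $F_j$.

## 2 Standing Assumptions

Fix a horizon $N\ge 1$ and matrices $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. The system is

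$$x_0=x,\qquad x_{i+1}=Ax_i+Bu_i+w_i,\qquad i\in\mathbb{Z}_{[0,N-1]}, \tag{1}$$

with state $x_i\in\mathbb{R}^n$, input $u_i\in\mathbb{R}^m$ and disturbance $w_i\in\mathbb{R}^n$. The state is measured exactly. A disturbance sequence $\mathbf{w}:=(w_0,\dots,w_{N-1})$ is *allowable* if it lies in $\mathcal{W}:=W^N$, where $W\subseteq\mathbb{R}^n$ is given. The constraints are

$$(x_i,u_i)\in\mathcal{Z}\quad\forall i\in\mathbb{Z}_{[0,N-1]},\qquad x_N\in X_f, \tag{2}$$

where $\mathcal{Z}\subseteq\mathbb{R}^n\times\mathbb{R}^m$ and $X_f\subseteq\mathbb{R}^n$ are given.

*Remark 1.* In [5], $W$ is convex and compact, $\mathcal{Z}$ and $X_f$ are polytopes, and $(A,B)$ is stabilizable. None of these conditions is imposed here.

## 3 Affine State Feedback Policies

An affine state feedback policy with memory is a pair $(\mathbf{L},\mathbf{g})$, consisting of matrices $L_{i,j}\in\mathbb{R}^{m\times n}$ and vectors $g_i\in\mathbb{R}^m$, that sets

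$$u_i=g_i+\sum_{j=0}^{i}L_{i,j}x_j,\qquad i\in\mathbb{Z}_{[0,N-1]}. \tag{3}$$

Given $x$ and $\mathbf{w}$, equations (1) and (3) specify $u_0,x_1,u_1,\dots,x_N$ one after another, so they have exactly one solution. We call this solution, regarded as a function of $\mathbf{w}\in\mathbb{R}^{nN}$, the *response* of the policy from $x$.

The policy is *admissible* at $x$ if its response satisfies (2) for every $\mathbf{w}\in\mathcal{W}$. Let $\Pi_N^{sf}(x)$ be the set of such policies, and let

$$X_N^{sf}:=\{x\in\mathbb{R}^n \mid \Pi_N^{sf}(x)\neq\emptyset\}.$$

## 4 Affine Disturbance Feedback Policies

An affine disturbance feedback policy is a pair $(\mathbf{M},\mathbf{v})$, consisting of matrices $M_{i,j}\in\mathbb{R}^{m\times n}$ and vectors $v_i\in\mathbb{R}^m$, that sets

$$u_i=v_i+\sum_{j=0}^{i-1}M_{i,j}w_j,\qquad i\in\mathbb{Z}_{[0,N-1]}. \tag{4}$$

Equations (1) and (4) also have exactly one solution for each $x$ and $\mathbf{w}$. Responses and admissibility are defined as in Section 3. Let $\Pi_N^{df}(x)$ be the set of these policies that are admissible at $x$, and let

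$$X_N^{df}:=\{x\in\mathbb{R}^n \mid \Pi_N^{df}(x)\neq\emptyset\}.$$

## 5 Equivalence of the Two Parameterizations

The following statement contains [5, Thm. 1].

**Theorem 1 (Equivalence).** *From any initial state $x$, every policy of the form (3) has the same response as some policy of the form (4), and conversely. In particular, every admissible policy of either form is matched by an admissible policy of the other form that gives the same states and inputs for all $\mathbf{w}\in\mathcal{W}$, and $X_N^{sf}=X_N^{df}$.*

*Proof.* Fix $x$ and a policy of either form. Regard its states and inputs, and the disturbances, as functions of $\mathbf{w}\in\mathbb{R}^{nN}$, and put

$$\mathcal{S}_i:=\langle x_0,\dots,x_i\rangle,\qquad \mathcal{D}_i:=\langle w_0,\dots,w_{i-1}\rangle .$$

The input $u_i$ can be written as in (3) exactly when $u_i\in\mathcal{S}_i$, and as in (4) exactly when $u_i\in\mathcal{D}_i$. So at least one of these memberships holds. We claim that

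$$\mathcal{S}_i=\mathcal{D}_i,\qquad i\in\mathbb{Z}_{[0,N]}. \tag{5}$$

For $i=0$, both spaces consist of the constants. If $\mathcal{S}_i=\mathcal{D}_i$ and $i<N$, this common space contains $x_i$ and $u_i$, and hence contains

$$Ax_i+Bu_i=x_{i+1}-w_i .$$

Adjoining $x_{i+1}$ to it is therefore the same as adjoining $w_i$. Thus $\mathcal{S}_{i+1}=\mathcal{D}_{i+1}$, which proves (5).

Each $u_i$ now lies in both spaces. The given response therefore solves the closed-loop equations of a policy of the other form, and so it is that policy's response. Admissibility depends only on the response, which gives the remaining assertions. □

*Remark 2.* The spans consist of functions on all of $\mathbb{R}^{nN}$, with $x$ fixed. The coefficients obtained are therefore independent of $\mathbf{w}$, and $W$ need not have an interior. As in [5], the offsets may depend on $x$.

*Remark 3.* Linearity of the dynamics plays a small part in the proof. Let $\mathcal{F}$ be a class of maps between Euclidean spaces that contains the affine maps and is closed under composition and stacking, such as the polynomial maps or the Lipschitz maps. Suppose that $x_{i+1}=f_i(x_i,u_i)+w_i$ with $f_i\in\mathcal{F}$. Read $\langle\cdots\rangle$ as the set of functions obtained by applying a map in $\mathcal{F}$ to the listed functions. If $\mathcal{S}_i=\mathcal{D}_i$, this set contains $f_i(x_i,u_i)=x_{i+1}-w_i$, and the induction continues as before. Hence state history feedback and disturbance history feedback with laws in $\mathcal{F}$ have the same responses. For unrestricted causal laws, see [6, 9].

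## 6 Computation of the Gains

Theorem 1 is now proved. For implementation it is also useful to have the matching gains, and (5) shows that they can be found by comparing coefficients. Since $x_0=x$ is fixed, we absorb $L_{i,0}x$ into $g_i$ and take $L_{i,0}=0$. This leaves the response unchanged. We also write $M_{i,i}:=0$.

**Corollary 1 (Conversion).** *A policy $(\mathbf{L},\mathbf{g})$ with $L_{i,0}=0$ for all $i$ has the same response from $x$ as $(\mathbf{M},\mathbf{v})$ if and only if, for all $i\in\mathbb{Z}_{[0,N-1]}$ and $k\in\mathbb{Z}_{[1,i]}$,*

$$L_{i,k}=M_{i,k-1}-M_{i,k}A-\sum_{j=k}^{i-1}M_{i,j}BL_{j,k}, \tag{6a}$$

$$g_i=v_i-M_{i,0}Ax-\sum_{j=0}^{i-1}M_{i,j}Bg_j. \tag{6b}$$

*These equations determine each of the two policies uniquely from the other.*

*Proof.* The responses agree if and only if the response of $(\mathbf{L},\mathbf{g})$ satisfies (4). Along that response,

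$$w_j=x_{j+1}-Ax_j-Bg_j-\sum_{k=1}^{j}BL_{j,k}x_k .$$

Substitute this into the right-hand side of (4). The result is an affine expression in $x_1,\dots,x_i$. Its coefficient of $x_k$ is the right-hand side of (6a), and its constant term is the right-hand side of (6b).

By (5), the $ni+1$ functions given by $1$ and the entries of $x_1,\dots,x_i$ span $\mathcal{D}_i$. That space has dimension $ni+1$, so these functions are linearly independent. The expression therefore equals $u_i=g_i+\sum_{k=1}^iL_{i,k}x_k$ if and only if (6) holds.

Given $(\mathbf{M},\mathbf{v})$, equations (6) yield $(\mathbf{L},\mathbf{g})$ in order of increasing $i$. Given $(\mathbf{L},\mathbf{g})$, equation (6a) yields $M_{i,k-1}$ for $k=i,\dots,1$ in turn, and (6b) then yields $v_i$. □

*Example 1.* Take the scalar system $x_{i+1}=x_i+u_i+w_i$ with $N=3$, as in [5, Ex. 1]. Then (6a) reads

$$L_{1,1}=M_{1,0},\qquad L_{2,2}=M_{2,1},\qquad L_{2,1}=M_{2,0}-M_{2,1}(1+M_{1,0}).$$

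The product in the last equation shows why a convex set of disturbance gains can correspond to a non-convex set of state gains.

*Remark 4.* Readers comparing (6) with the technical report version of [5] should note a sign there. Its equation (41) adds the input term, whereas $w_i=x_{i+1}-Ax_i-Bu_i$ subtracts it, and the sign carries over to its conversion formula (45). Reversing that sign corrects the formula. The theorem is unaffected.

## 7 Conclusions

We have proved the equivalence theorem of [5] from the fact that $x_{i+1}-w_i$ lies in the space spanned by the information available at stage $i$. One induction gives both directions for any finite horizon and for arbitrary disturbance and constraint sets. It also shows that the matching gains are unique once the initial state is absorbed into the offsets.

The argument uses the full history in both classes of policies. It does not address the question, raised in [5], of whether memoryless affine state feedback has an equivalent convex parameterization.
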